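\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\tui}{\mathrm{tui}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\wage}{\textup{\texttt{DataWage}}}

\title{Paying with Data:\\ Incentivized Reinforcement Learning in Polynomially Many Episodes}
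\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a platform with no money get self-interested agents to try actions they know to be bad? We study incentivized exploration of an unknown, stationary, communicating MDP by fully rational agents, who learn during their own episode and may deviate at any stage. Our mechanism pays for exploration by releasing data in the middle of an episode. For deterministic transitions and regular independent reward priors, we prove that if the best long-run behavior is not known in advance, then \emph{every} state-action pair can be explored, even one that is surely dominated. The number of episodes is polynomial, provided that episodes exceed a polynomial length. A second theorem covers randomized MDPs and correlated priors: for example, one outside option of unknown value pays for exploring the whole MDP. The earlier guarantee for incentivized reinforcement learning is exponential, binds agents to Markovian policies, and requires that all rewards might be near zero. On our class of priors, recommending Markovian policies can require exponentially many episodes, and messages sent only before the episode can fail forever.
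\end{abstract}

\section{Introduction}

Can a platform with no money get self-interested agents to try actions they know to be bad? In the standard model of \emph{incentivized exploration} \citep{KMP,CH} it cannot. The platform sees what past agents experienced and controls what the next one is told. An agent tries an action only if the platform's message makes that action look best. Thus some actions are never tried, and others only after a very long wait.

\citet{SS} brought this problem to reinforcement learning (RL). Each agent spends an episode of $H$ stages in an unknown Markov decision process (MDP) with $S$ states and $A$ actions. Their algorithm, Hidden Hallucination, visits all reachable parts of the MDP in a number of episodes exponential in $SAH$. It assumes that all rewards might be close to zero at once, and that each agent commits to a Markovian policy before her episode begins. Among their open directions are these three: to explore in $\poly(SAH)$ episodes, to let agents revise their choices at each stage, and to use the agents' own incentives to explore within an episode.

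We show that the last two directions lead to the first. An agent who has to learn by herself suffers regret, and data from earlier agents would spare her some of it. So the platform can offer a trade: first drive down this road, and then we will tell you what we know about the others. The agent need not believe that the road is good. In this way, \emph{lower bounds on regret become upper bounds on the time needed for incentivized exploration}.

\paragraph{Problem formulation.}
A \emph{pair} is $z=(x,a)\in[S]\times[A]$. A \emph{model} $\mu$ assigns to each pair a mean reward $r_\mu(z)\in[0,1]$ and a distribution of the next state. Playing $z$ produces a Bernoulli reward with this mean and, independently, a next state. Models are \emph{stationary}: they do not depend on the stage. The true model is drawn once from a commonly known prior. In each episode a new agent starts from a fixed state $x_1$ and acts for $H$ stages.

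The principal commits to a \emph{mechanism}, which may send a message before every stage. Messages may depend on all earlier episodes and on the current trajectory so far. Agent $k$ knows the prior, the mechanism and $k$. She observes only her own messages, states and rewards, and her \emph{response} is an arbitrary rule for acting on these observations. The mechanism suggests a response to each agent. It is \emph{Bayesian incentive-compatible (BIC)} if each suggested response maximizes that agent's expected total reward among all responses, given that earlier agents follow theirs. In particular, she never gains by changing her mind in the middle of the episode. As usual, ties are resolved in favor of the suggestion.

The objective is traversal. A mechanism achieves \emph{$(n,\delta)$-traversal in $K$ episodes} if, with probability at least $1-\delta$, each pair is played in at least $n$ of the first $K$ episodes.

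\paragraph{Challenges.}
Three things stand in the way of the trade. First, the principal starts with no data, and can collect only what agents choose to generate. Second, data may be worth too little. For smooth priors, the Bayesian regret of learning alone can be polylogarithmic in $H$, whereas reaching a remote pair can cost as much as the diameter of the MDP. Third, the agent learns while she works. She may find out that the promised data is useless to her, and quit halfway.

\paragraph{Results and techniques.}
Our main result, Theorem~\ref{thm:main}, concerns unknown deterministic transitions, with an arbitrary prior over strongly connected graphs, and independent mean rewards with regular densities. Suppose that, given the graph, no cycle is the best one with probability above $1-\gamma$. Once $H$ exceeds a polynomial in $S$, $A$, $1/\gamma$ and a bound on the densities, a BIC mechanism achieves $(n,\delta)$-traversal in $n\cdot\poly(H/\delta)$ episodes. The pairs to be explored need have no chance of being good. Uncertainty about the best cycle, wherever it is located, pays for exploring everything else.

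Theorem~\ref{thm:general} allows randomized transitions and arbitrary correlations. Its main assumption is a regret lower bound: learning must remain costly after one is told everything that navigation can reveal. This holds in every communicating MDP that has one outside option of unknown value (Corollary~\ref{cor:outside}).

Both theorems rest on one statement about arbitrary priors, Proposition~\ref{prop:phase}. A zero-sum game selects an event on which the principal's data is most valuable. Either an agent who hears of this event teaches the principal something, or the principal can predict her learning process. In the second case the data lets her skip the expensive early part of that process, so she is willing to work for it.

Section~\ref{sec:lower} shows that the new protocol is responsible for the improvement. On priors covered by Theorem~\ref{thm:main}, recommending Markovian policies can require $e^{\Omega(S)}$ episodes. Traversal can be impossible without mid-episode messages, or with $H=o(S^2)$. It can also be impossible if $\gamma=0$.

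\paragraph{Discussion and limitations.}
Our theorems do not contain those of \citet{SS}, who allow stage-dependent models and short episodes. We need stationarity, the ability to reach any state from any other, and long episodes. An agent with such an episode can learn a good policy alone, but she has no reason to visit the bad parts of the MDP. We keep the standard assumptions of a common prior and commitment. Our bounds count episodes; we make no claim about computation. The polynomials have high degree, particularly in Theorem~\ref{thm:main}.

\paragraph{Some notation.}
A \emph{strategy} $\pi$ maps partial trajectories to distributions over actions, without using messages. Equivalently, it is a mixture of finitely many deterministic strategies. Let $P^\pi_\mu$ be the law of its $H$-stage trajectory, and let $V^\pi_t(\mu)$ be its expected reward in the first $t$ stages. Put $V^*_t(\mu)=\max_\pi V^\pi_t(\mu)$ and $\Reg^\pi_t(\mu)=V^*_t(\mu)-V^\pi_t(\mu)$. We write $\TV$ for total variation distance, $\KL$ for relative entropy, $\kl$ for its Bernoulli version, and $u_+=\max(u,0)$.

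\paragraph{Map of the paper.}
Section~\ref{sec:alg} defines the basic routine, and Section~\ref{sec:analysis} analyzes it and proves the main theorem. Section~\ref{sec:ext} treats randomized MDPs, Section~\ref{sec:regret} regret, and Section~\ref{sec:lower} lower bounds. Three auxiliary lemmas are proved in the appendices.

\subsection{Related Work}

For bandits with myopic agents, \citet{MSS} hide rare exploration among exploitation, and \citet{MSSW} explore all actions that can be explored. For independent priors, \citet{SeS} characterize these actions and obtain polynomial sample complexity in many cases, using a zero-sum game. Combinatorial and linear problems are studied by \citet{HNSW}, \citet{Sel} and \citet{ScS}. \citet{CCS} allow agents to have outside information. In all these papers an agent makes one decision, so later disclosure cannot reward her. The closest work is \citet{SS}. We know of no earlier guarantee for incentivized RL with agents who may revise their policy. Exploration has also been bought with money \citep{FKKK}; \citet{SXXS} do so with long-lived learning agents, and benefit from those agents' own exploration.

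Rewarding an agent with future information is an established idea in dynamic information design \citep{ES,Ball,ZMRT}. In MDPs, \citet{GMRS} obtain obedience from a far-sighted agent by threatening to stop giving advice. In these works the sender is given the private information. Our principal must first obtain it from the agents, and must make it valuable enough to pay for a given task.

\section{Our Algorithm: Data as a Wage}\label{sec:alg}

\paragraph{Preliminaries: navigation and regret.}
Fix a set of transition kernels that almost surely contains the true one. Let $\cM$ consist of all models with these kernels and arbitrary mean rewards. We use two numbers.
\begin{itemize}
\item A \emph{navigation bound} $N\ge1$. For each target state there is a deterministic strategy, ignoring rewards, that reaches the target from any state in at most $N$ stages in expectation, in every $\mu\in\cM$.
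\item A \emph{regret bound} $R$. Some strategy $\pi$ has $\Reg^\pi_H(\mu)\le R$ for every $\mu\in\cM$.
\end{itemize}
Recall that the \emph{diameter} of a model is the largest, over ordered pairs of states, of the optimal expected travel time from one to the other.

\begin{lemma}\label{lem:NR}
If all models in $\cM$ have diameter at most $D$, where $D\geq 1$, one can take $N=\tilde O(D^2S^2A)$ and $R=O(DS\sqrt{AH\log(2H)})$. If the transitions are also deterministic, one can take $N=S^2A$.
\end{lemma}

The proof is in Appendix~\ref{app:NR}. We will often use the following \emph{cutoff principle}. Suppose a plan consists of $t$ main stages and a random number $\nu$ of additional stages. If it is stopped after $t$ stages, it earns at least the total reward of the main stages minus $\nu$, because rewards lie in $[0,1]$.

\begin{lemma}\label{lem:gain}
Each $\mu\in\cM$ has a \emph{gain} $g(\mu)$ such that, for all $t$, the optimal $t$-stage value from any state is within $N$ of $t\,g(\mu)$.
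\end{lemma}

\begin{proof}
Let $u_t$ and $l_t$ be the largest and smallest optimal $t$-stage values over starting states. Navigation and the cutoff principle give $u_t-l_t\le N$. The sequence $u_t$ is subadditive and $l_t$ is superadditive. By Fekete's lemma, $\inf_t u_t/t=\sup_t l_t/t$. Call this number $g(\mu)$; then $l_t\le t\,g(\mu)\le u_t$.
\end{proof}

\begin{definition}[Hardness]\label{def:hard}
Let $T\in\mathbb N$ and $\psi\in(0,1]$. A distribution $q$ on $\cM$ is \emph{$(T,\psi)$-hard} if every strategy $\pi$ satisfies
\[
\E_{\mu\sim q}\big(\Reg^\pi_T(\mu)-6N\big)_+\ \ge\ \psi .
\]
\end{definition}

Thus every learner loses more than a few navigation costs on some fraction of the models. The average regret may be far below $N$. A mixture of $(T,\psi)$-hard distributions is again $(T,\psi)$-hard. We will require
\begin{equation}\label{eq:horizon}
H\ \ge\ 8\,T\,(R+5N)/\psi .
\end{equation}
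By Lemma~\ref{lem:NR}, this holds for all $H$ above a polynomial in $S,A,D,T,1/\psi$.

A \emph{job} is a deterministic strategy from $x_1$ together with a stopping rule, with expected duration at most $2N$ in $q$-almost every model. An agent \emph{completes} the job if she follows it from her first stage until it stops, within her episode.

\paragraph{Key ideas.}
Picture a state with two good actions of unknown value, and a long corridor that is known to be bad. An agent who believes that the good actions are nearly tied would give up a lot to learn which is better, because finding out by herself is slow. So the principal makes its offer mainly when its data indicate a near tie. The offer then raises the value of the data that it promises. Occasionally the principal makes the same offer whatever the data say, which spreads exploration to the other models.

For a general prior we do not identify near ties explicitly. A zero-sum game chooses the probability of an offer as a function of the data. To obtain the data, the principal first uses this probability to send a bare signal, with no offer attached, and watches how the agents learn.

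\paragraph{Algorithm specification.}
Our mechanisms run in phases. Each phase is a call to the routine \wage, which takes a belief $q$, a job and an integer $B$, and uses no data from other phases. In describing and analyzing one call, all expectations refer to $\mu\sim q$. Set
\[
\eta=\frac1{\lceil 24N/\psi\rceil},\qquad \epsilon=\frac{\psi}{12H},
\]
and let $J$ be the least positive integer with $S^2A\ln(JH+1)\le\eta\epsilon^2J$. Then $J=\tilde O(S^2AH^2N\psi^{-3})$.

For data $Z$ and a strategy $\pi$, define
\[
V^\pi(Z)=\E[V^\pi_H(\mu)\mid Z],\qquad V(Z)=\max_\pi V^\pi(Z),\qquad \gap^\pi(Z)=V(Z)-V^\pi(Z)\ge0 .
\]
Let $Z_k$ be the record of signals and trajectories from the first $k-1$ episodes of the phase. It takes finitely many values. In the $k$-th game, the maximizer picks a function $w$ from these values to $[\eta,1]$, the minimizer picks a strategy $\pi$, and the payoff is
\begin{equation}\label{eq:game}
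\Phi_k(w,\pi)=\E\big[w(Z_k)\,(\gap^\pi(Z_k)-3N)\big].
\end{equation}
This is a bilinear game on two polytopes. Fix a saddle point $(w_k,\pi_k)$, and let $v_k$ be the value. These objects are determined by $q$, recursively in $k$; they do not depend on the realized data.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1:} \wage$(q,\text{job},B)$

\smallskip
\emph{Part I: watch.} In episode $k=1,\dots,J$, send signal $\sigma_k=1$ with probability $w_k(Z_k)$, and $\sigma_k=0$ otherwise. Suggest $\pi_k$ after signal $1$, and any best response after signal $0$. Send nothing else.

\smallskip
Let $k^*$ maximize $v_k$ over $k\le J$. Put $Z=Z_{k^*}$ and $w=w_{k^*}$.

\smallskip
\emph{Part II: hire.} Run $B$ batches of $1/\eta$ episodes. In each batch, secretly choose one \emph{forced} episode uniformly at random. Make the offer below in the forced episode, and with probability $(w(Z)-\eta)/(1-\eta)$ in each other episode:
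\begin{center}``If you complete the job, you will immediately be shown $Z$.''\end{center}
Send nothing else. Suggest a deterministic best response, the same in all episodes of Part II.
}}
\end{center}

\paragraph{Comparison to prior work.}
Forced episodes are the hidden exploration of \citet{MSS}, organized in batches as in \citet{SS}. The game of \citet{SeS} measures how attractive one given arm can be made. Game~\eqref{eq:game} does not mention the target of exploration at all. It is closer to the minimax proof of the hard-core lemma \citep{Imp}, which finds an event on which all algorithms do badly. The alternative between learning and predicting recalls the explore-or-exploit lemma of \citet{KS}; we measure progress by mutual information, as in \citet{RVR}.

\section{Analysis: Deterministic Transitions and Independent Priors}\label{sec:analysis}

Deterministic transitions form a directed graph $G$ whose vertices are states and whose edges are pairs. The \emph{best cycle} is the simple cycle, viewed as a set of pairs, with the largest average mean reward.

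\begin{definition}\label{def:regular}
A prior is \emph{$(\Lambda,M)$-regular} if:
\begin{itemize}
\item[(i)] transitions are deterministic, and $G$ has an arbitrary distribution over strongly connected graphs;
\item[(ii)] the mean rewards $r_\mu(z)$ are mutually independent and independent of $G$;
\item[(iii)] each mean reward $\theta$ has a unimodal density bounded by $\Lambda$, and $\E[(\theta(1-\theta))^{-1/2}]\le M$.
\end{itemize}
Its \emph{uncertainty} is $\gamma=1-\max_{G,C}\Pr[C\text{ is the best cycle}\mid G]$, where $G$ ranges over graphs of positive probability and $C$ over their simple cycles.
\end{definition}

Condition (iii) covers uniform distributions on subintervals of $[0,1]$, truncated Gaussians, and Beta distributions with both parameters at least $1$. Different pairs may have different priors, with disjoint supports.

\begin{theorem}\label{thm:main}
Consider a $(\Lambda,M)$-regular prior with uncertainty $\gamma>0$. There is $H_0=\poly(S,A,\Lambda,1/\gamma)$ such that, for all $H\ge H_0$, $n\ge1$ and $\delta\in(0,1)$, some BIC mechanism achieves $(n,\delta)$-traversal in
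\[
K\le n\,(H/\delta)^{c(M)}
\]
episodes. The exponent $c(M)$ depends only on $M$.
\end{theorem}

The proof has three steps. Under any hard belief, a job is completed with inverse-polynomial probability (Section~\ref{sec:phase}). Regular priors with $\gamma>0$ are hard (Section~\ref{sec:hard}). Finally, a job that can be bought on average can be bought in almost all models (Section~\ref{sec:full}).

\subsection{Analysis for a Single Phase}\label{sec:phase}

This subsection applies to arbitrary priors and randomized transitions. In Part II, an agent who receives the offer does not see $Z$ until she completes the job. Hence her probability of completing it is a function of the model alone. Denote this function by $\varphi(\mu)$.

\begin{proposition}[Data as a wage]\label{prop:phase}
Suppose $\mu\sim q$, where $q$ is $(T,\psi)$-hard, and \eqref{eq:horizon} holds. Then \wage{} is BIC for any job. Given $\mu$, the forced episodes complete the job independently with probability $\varphi(\mu)$ each, and
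\[
\E_{\mu\sim q}\,\varphi(\mu)\ \ge\ \psi/(8H).
\]
\end{proposition}

Let $P^\pi_Z=\E[P^\pi_\mu\mid Z]$ be the predicted law of the trajectory of $\pi$. We first show that the principal's prediction becomes accurate.

\begin{lemma}[Prediction]\label{lem:predict}
Some $k\le J$ satisfies $\E\,\TV(P^{\pi_k}_\mu,P^{\pi_k}_{Z_k})\le\epsilon$.
\end{lemma}

\begin{proof}
For each pair, reward and next state, count how often this combination occurs in $Z_{J+1}$. The likelihood of $Z_{J+1}$ is a function of $\mu$ and these $2S^2A$ counts, times a factor that does not depend on $\mu$. So the counts are a sufficient statistic. Their entropy bounds the mutual information:
\[
I(\mu;Z_{J+1})\le 2S^2A\ln(JH+1)\le2\eta\epsilon^2J .
\]
The signal $\sigma_k$ is independent of $\mu$ given $Z_k$. By the chain rule,
\[
I(\mu;Z_{J+1})\ \ge\ \sum_{k\le J}\E\big[w_k(Z_k)\,\KL(P^{\pi_k}_\mu\|P^{\pi_k}_{Z_k})\big],
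\]
where we dropped the nonnegative terms from $\sigma_k=0$. Since $w_k\ge\eta$, some $k$ has $\E\,\KL(P^{\pi_k}_\mu\|P^{\pi_k}_{Z_k})\le2\epsilon^2$. Apply the inequalities of Pinsker and Jensen.
\end{proof}

The next lemma is the core of the argument: whoever can predict a learner can outperform it.

\begin{lemma}[Shortcut]\label{lem:shortcut}
Under the assumptions of Proposition~\ref{prop:phase}, let data $Z$ and a strategy $\pi$ satisfy $\E\,\TV(P^\pi_\mu,P^\pi_Z)\le\epsilon$. Then
\[
X:=\E\big(\gap^\pi(Z)-3N\big)_+\ \ge\ \psi/4 .
\]
\end{lemma}

\begin{proof}
Write $e=\TV(P^\pi_\mu,P^\pi_Z)$ and $m=\lfloor H/T\rfloor$. By \eqref{eq:horizon}, $m\ge4(R+5N)/\psi$. Split the first $mT$ stages into $m$ blocks of length $T$. Let $b_i(\mu)$ be the expected reward of $\pi$ in block $i$, and let $\bar b(\mu)$ be the average of these numbers. Call $\tui(\mu)=\bar b(\mu)-b_1(\mu)$ the \emph{tuition} that $\pi$ pays in its first block.

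\emph{Step 1: an informed agent avoids the tuition.} Given an imaginary trajectory $\hat\tau$ and a uniformly random $i\in[m]$, consider the following plan.
\begin{itemize}
\item[(a)] Navigate to the state of $\hat\tau$ at stage $T+1$. Run $\pi$ for $H-T$ stages, as if its past were the first $T$ stages of $\hat\tau$.
\item[(b)] Navigate to the state of $\hat\tau$ at the start of block $i$. Run $\pi$ for $T$ stages, as if its past were the first $i-1$ blocks of $\hat\tau$.
\end{itemize}
Suppose first that $\hat\tau\sim P^\pi_\mu$. By stationarity, the two runs of $\pi$ earn $V^\pi_H(\mu)-b_1(\mu)$ and $\bar b(\mu)$ in expectation. They take $H$ stages in total. By the cutoff principle, the plan earns at least $V^\pi_H(\mu)+\tui(\mu)-2N$ within the episode.

An agent who knows $Z$ can draw $\hat\tau$ from $P^\pi_Z$ instead. This changes her value in model $\mu$ by at most $He$. Averaging over $\mu$ given $Z$,
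\[
\gap^\pi(Z)\ \ge\ \E[\tui(\mu)\mid Z]-2N-H\,\E[e\mid Z].
\]
Now $\tui(\mu)$ and $\E[\tui(\mu)\mid Z]$ are the expectations, under $P^\pi_\mu$ and $P^\pi_Z$, of one function of the trajectory with values in $[-T,T]$. So they differ by at most $2He$. It follows that
\begin{equation}\label{eq:step1}
\E\big(\tui(\mu)-5N\big)_+\ \le\ X+3H\epsilon\ =\ X+\psi/4 .
\end{equation}

\emph{Step 2: early regret is mostly tuition.} Let $\rho=\Reg^\pi_H(\mu)$ and $g=g(\mu)$. By Lemma~\ref{lem:gain}, $\pi$ earns at least $Hg-N-\rho$ in total, and at most $(H-mT)g+N$ after the last block. Hence $\bar b(\mu)\ge Tg-(\rho+2N)/m$. Since $V^*_T(\mu)\le Tg+N$ and $V^\pi_T(\mu)=b_1(\mu)$,
\begin{equation}\label{eq:step2}
\Reg^\pi_T(\mu)\ \le\ \tui(\mu)+N+(\rho+2N)/m .
\end{equation}
An agent who knows $Z$ can also use the strategy with regret at most $R$. So $\E V(Z)\ge\E V^*_H(\mu)-R$, which gives
\begin{equation}\label{eq:step3}
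\E\rho\ \le\ R+\E\,\gap^\pi(Z)\ \le\ R+3N+X .
\end{equation}

\emph{Step 3: hardness.} Combining Definition~\ref{def:hard} with \eqref{eq:step1}--\eqref{eq:step3},
\[
\psi\ \le\ \E\big(\Reg^\pi_T(\mu)-6N\big)_+\ \le\ X+\frac\psi4+\frac{R+5N+X}{m}\ \le\ 2X+\frac\psi2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:phase}]
The strategy $\pi_k$ minimizes $\Phi_k(w_k,\cdot)$. Therefore it maximizes
\[
\E[w_k(Z_k)V^\pi(Z_k)]=\E[\mathbf 1\{\sigma_k=1\}V^\pi_H(\mu)]
\]
over $\pi$, so it is a best response to signal $1$. Each agent in Part II receives the offer with probability $w(Z)$ given $(\mu,Z)$. These agents thus face the same decision problem, and the remaining suggestions are best responses by construction. This proves BIC. The forced episodes are fresh runs of one response, so their completions are independent given $\mu$.

Take $k$ from Lemma~\ref{lem:predict}. Against $\pi_k$, the maximizer can use weight $1$ where $\gap^{\pi_k}(Z_k)>3N$ and weight $\eta$ elsewhere. By Lemma~\ref{lem:shortcut}, $v_{k^*}\ge v_k\ge\psi/4-3N\eta\ge\psi/8$. By the saddle-point property of $w$,
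\begin{equation}\label{eq:surplus}
\E\big[w(Z)(V(Z)-3N)\big]\ \ge\ \E\big[w(Z)V^\pi(Z)\big]+\psi/8\qquad\text{for every strategy }\pi .
\end{equation}

Consider an agent in Part II who follows the suggested response. Let $U$ be the expectation of her total reward times the indicator that she receives the offer. She could complete the job, navigate back to $x_1$, and run a strategy that attains $V(Z)$. The job and the return take at most $3N$ stages in expectation. By the cutoff principle and the optimality of her response,
\[
U\ge\E[w(Z)(V(Z)-3N)].
\]
On the other hand, let $\pi$ copy her response to the offer until the job is completed, and act arbitrarily afterwards. This strategy does not use $Z$, and it differs from her response only after completion. So
\[
U\le\E[w(Z)V^\pi(Z)]+H\,\E\varphi(\mu).
\]
Comparing these bounds with \eqref{eq:surplus} gives $H\,\E\varphi(\mu)\ge\psi/8$.
\end{proof}

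Note that the agent is free to abandon the job whenever her observations tell her to. The proof only shows that she cannot do so too often.

\subsection{Uncertainty Implies Hardness}\label{sec:hard}

Fix all parameters of a model in $\cM$ except one mean reward $\theta=r_\mu(z)$, and write $g(\theta)$ for the gain. This function is convex, because each $V^*_t$ is a maximum of affine functions of $\theta$, one for each Markovian policy. A \emph{kink of size $\kappa$} is a point where its slope jumps by $\kappa$.

\begin{lemma}[Kinks are hard]\label{lem:kink}
Suppose $g$ has a kink of size at least $\kappa\in(0,1]$ at $\theta^*$. Suppose $\theta$ has density at least $\lambda>0$ on $[\theta^*-a,\theta^*+a]$, where $a>0$ and this interval lies in $[a,1-a]$. Then the resulting distribution over models is $(T,\lambda\kappa^3a/128)$-hard for every $T\ge2^{18}N^2/(\kappa^4a)$.
\end{lemma}

The proof, in Appendix~\ref{app:kink}, integrates a two-point lower bound.

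\begin{lemma}\label{lem:regularhard}
Consider a $(\Lambda,M)$-regular prior with uncertainty $\gamma>0$. Put
\[
N=S^2A,\quad u_0=\frac{\gamma}{4S^2A},\quad a=\frac{u_0}{2\Lambda},\quad T=\Big\lceil\frac{2^{18}N^2S^8}{a}\Big\rceil,\quad \psi_0=\frac{u_0^2\,a}{128\,S^6}.
\]
Conditioned on any graph of positive probability, the prior is $(T,\psi_0)$-hard.
\end{lemma}

\begin{proof}
Fix the graph. Every walk splits into simple cycles and fewer than $S$ further edges, so the gain is the average reward of the best cycle. This cycle is almost surely unique. Two independent reward vectors have different best cycles with probability at least $\gamma$. Replace one vector by the other, one coordinate at a time. We find a pair $z$ such that resampling $\theta=r_\mu(z)$ changes the best cycle with probability at least $\gamma/(SA)$.

Let $F$ and $f$ be the distribution function and density of $\theta$, and condition on the other rewards. Each cycle's average is an affine function of $\theta$ with slope in $\{0,1,\frac12,\dots,\frac1S\}$. Almost surely these functions are distinct. Their maximum $g$ therefore has at most $S$ kinks, each of size at least $S^{-2}$, and the best cycle changes only at a kink.

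Let $u$ be the largest value of $\min(F,1-F)$ at a kink, with $u=0$ if there is none. Two independent draws of $\theta$ are separated by some kink with probability at most $2Su$. Hence $\E u\ge2u_0$. Since $u\le1/2$, we get $\Pr[u\ge u_0]\ge2u_0$.

Suppose $u\ge u_0$, with the maximum attained at $\theta^*$. Since $f\le\Lambda$, we have $\min(F,1-F)\ge u_0/2$ on $[\theta^*-a,\theta^*+a]$, and this interval lies in $[a,1-a]$. A unimodal density on $[0,1]$ satisfies $f\ge F$ to the left of its mode and $f\ge1-F$ to the right. So $f\ge u_0/2$ on the interval. Apply Lemma~\ref{lem:kink} with $\kappa=S^{-2}$ and $\lambda=u_0/2$, and average over the other rewards.
\end{proof}

\subsection{Full Proof of Theorem~\ref{thm:main}}\label{sec:full}

Proposition~\ref{prop:phase} bounds $\varphi$ only on average. It leaves open that, in most models, agents notice from their rewards that they should quit. Along a simple path, however, an agent sees only one noisy sample of each mean reward, and this is too little to rule out many models.

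\begin{lemma}[Hitting]\label{lem:hit}
Let $\theta_1,\dots,\theta_d\in(0,1)$ be independent, with $\E[(\theta_i(1-\theta_i))^{-1/2}]\le M$. Given $\theta$, let $\xi_1,\dots,\xi_d$ be independent Bernoulli variables with means $\theta_i$. Put $C=3+8M^4\ln M$. For every $\cW\subseteq\{0,1\}^d$ and $\delta'\in(0,1)$, with probability at least $1-\delta'$ over $\theta$,
\[
\Pr[\xi\in\cW\mid\theta]\ \ge\ \big(\delta'\,\Pr[\xi\in\cW]\big)^{C}.
\]
\end{lemma}

The point is that $C$ does not depend on $d$. This is a form of reverse hypercontractivity \citep{MOS}. Appendix~\ref{app:hit} proves the version needed here.

\emph{The mechanism.} Take $N,T,\psi_0$ from Lemma~\ref{lem:regularhard} and put $\psi=\psi_0/2$. By Lemma~\ref{lem:NR} with $D=S$, condition \eqref{eq:horizon} holds for all $H$ above some $H_0=\poly(S,A,\Lambda,1/\gamma)$. Set
\[
\delta'=\frac{\min(\delta,\psi/T)}{2SA},\qquad \beta=\Big(\frac{\delta'\psi}{16H}\Big)^C,\qquad B=\Big\lceil\frac{2n+8\ln(1/\delta')}{\beta}\Big\rceil .
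\]
There are $SA$ phases. The mechanism keeps a public \emph{ledger}, initially empty, which lists some pairs and their successor states. In each phase it uses a fixed rule to choose an unlisted pair $(x,a')$ and a simple path of listed pairs from $x_1$ to $x$. Strong connectivity guarantees that such a choice exists. The job is to follow this path and play $(x,a')$. It takes at most $S\le2N$ stages.

The phase \emph{succeeds} if at least $n$ forced episodes complete the job. Then $(x,a')$ and its successor are appended to the ledger. After a failure, all later agents are told only that a failure has occurred, and are asked to best-respond. Until then, each agent is shown the ledger. Each phase runs \wage$(q,\text{job},B)$, where $q$ is the law of $\mu$ given the ledger and the success of all earlier phases. This is the agents' actual belief when they see the ledger, so the mechanism is BIC.

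\emph{Failure probability.} We show by induction on $\ell$ that, given any graph $G$, phase $\ell$ is reached and fails with probability at most $2\delta'$.

Let $\mathcal E$ be the event that all earlier phases succeed. By induction, $\Pr[\mathcal E^c\mid G]\le\psi/T\le1/2$ for every $G$. On $\mathcal E$, the ledger is a deterministic function $y_\ell(G)$ of the graph. Fix one of its values $y$, and let $q$ be the corresponding belief. For any strategy $\pi$, the variable $h=(\Reg^\pi_T(\mu)-6N)_+$ lies in $[0,T]$. By Lemma~\ref{lem:regularhard},
\[
\E_q\,h\ \ge\ \E[h\,\mathbf 1_{\mathcal E}\mid y_\ell(G)=y]\ \ge\ \psi_0-T\cdot\psi/T\ =\ \psi .
\]
So $q$ is $(T,\psi)$-hard, and Proposition~\ref{prop:phase} applies.

The states along the path are determined by $y$, and the suggested response is deterministic. So an agent who receives the offer completes the job exactly when the vector $\xi$ of her rewards along the path lies in a set $\cW$ determined by $y$. Thus $\varphi(\mu)=\Pr[\xi\in\cW\mid\theta]$, where $\theta$ lists the mean rewards of the distinct pairs on the path. Under the original prior, $\theta$ is independent of $G$. Therefore, under that prior,
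\[
\Pr[\xi\in\cW]=\E[\varphi(\mu)\mid y_\ell(G)=y]\ \ge\ \Pr[\mathcal E\mid y_\ell(G)=y]\cdot\E_q\,\varphi\ \ge\ \frac{\psi}{16H}.
\]
By Lemma~\ref{lem:hit}, $\Pr[\varphi(\mu)<\beta\mid G]\le\delta'$ for every $G$ with $y_\ell(G)=y$. If $\varphi(\mu)\ge\beta$, the number of completions in forced episodes is binomial with mean at least $2n+8\ln(1/\delta')$. By the Chernoff bound, it falls below $n$ with probability at most $\delta'$. This completes the induction.

With probability at least $1-2SA\delta'\ge1-\delta$, all phases succeed, and then each pair has been played in $n$ episodes. The number of episodes is $SA(J+B/\eta)$. By \eqref{eq:horizon}, each of $N=S^2A$, $T$ and $1/\psi$ is at most $H$. So this number is at most $n(H/\delta)^{O(C)}$. \qed

\section{Extensions: Randomized MDPs and Arbitrary Priors}\label{sec:ext}

With randomized transitions a job may sample the same pair many times, and with correlated rewards one sample may be very informative. Some condition must prevent the job from teaching the agent what she was to be paid with. We ask that learning remain hard given everything that navigation can reveal.

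Fix a set $L$ of \emph{reserved} pairs, and suppose that the navigation strategies defining $N$ never play a reserved pair. Let the \emph{visible part} $\Gamma$ of the model consist of all transition probabilities and all mean rewards outside $L$.

\begin{theorem}\label{thm:general}
Consider any prior on $\cM$ whose conditional distribution given $\Gamma$ is almost surely $(T,\psi)$-hard, and assume \eqref{eq:horizon}. For all $n\ge1$ and $\delta\in(0,1)$, some BIC mechanism achieves $(n,\delta)$-traversal in
\[
K=\tilde O\big(S^3A^2H^3N\psi^{-4}\big)\cdot\big(n+\log(1/\delta)\big)
\]
episodes.
\end{theorem}

For bandits ($S=1$) no navigation is needed, so all arms can be reserved. Hardness of the prior itself is then the only assumption besides \eqref{eq:horizon}.

\begin{proof}
The job for $(x,a)$ is to navigate to $x$ and play $a$. Its expected duration is at most $N+1\le2N$. Devote
\[
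Q=\big\lceil(8H/\psi)\,\big(2n+8\ln(SA/\delta)\big)\big\rceil
\]
consecutive phases to each pair, with $B=1$ in each phase. The public ledger $Y$ holds one bit for each past phase, which records whether its forced episode completed the job. Each phase runs \wage{} with $q$ equal to the law of $\mu$ given $Y$. As before, this is BIC. Recording only forced episodes follows the idea of ledger hygiene in \citet{SS}.

Until she plays the last action of the job, a working agent sees only outcomes of unreserved pairs. So, given $\mu$ and the earlier bits, each bit is Bernoulli with a mean that depends on $\mu$ only through $\Gamma$. The likelihood of $Y$ is therefore a function of $\Gamma$. Hence $q$ is a mixture of the conditional priors given $\Gamma$, and it is $(T,\psi)$-hard.

By Proposition~\ref{prop:phase}, each bit equals $1$ with probability at least $\psi/(8H)$, whatever the earlier bits were. The number of completions for a given pair thus stochastically dominates a binomial variable with mean at least $2n+8\ln(SA/\delta)$. It falls below $n$ with probability at most $\delta/(SA)$. Take a union bound over pairs. The number of episodes is $SA\cdot Q\cdot(J+1/\eta)$.
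\end{proof}

A single uncertain number is enough to satisfy the assumption.

\begin{corollary}[An outside option]\label{cor:outside}
Let $A\ge2$, and suppose the diameter is almost surely at most $D$, where $D\ge1$. Suppose a known pair $z_0$ is always a self-loop, and its mean reward has conditional density at least $\lambda>0$ on $[0,1]$ given all other parameters. Suppose the other mean rewards lie in $[\alpha,1-\alpha]$, where $\alpha>0$. The prior is otherwise arbitrary. Then for all $H\ge\poly(S,A,D,1/\lambda,1/\alpha)$, some BIC mechanism achieves $(n,\delta)$-traversal in $\poly(H)\cdot(n+\log(1/\delta))$ episodes.
\end{corollary}

\begin{proof}
Let $L=\{z_0\}$. Replacing a self-loop by a copy of another action at the same state does not increase the diameter. So Lemma~\ref{lem:NR} provides navigation strategies that avoid $z_0$, with $N=\tilde O(D^2S^2A)$.

In a communicating MDP, the gain is the largest average reward of a recurrent class of a stationary deterministic policy \citep[Chapters 8--9]{Put}. A class that uses $z_0$ uses no other pair. So $g(\theta)=\max(\theta,g')$, where $\theta=r_\mu(z_0)$ and $g'\in[\alpha,1-\alpha]$ is determined by $\Gamma$. Lemma~\ref{lem:kink}, with $\theta^*=g'$, $\kappa=1$ and $a=\alpha/2$, gives conditional hardness with $T=\lceil2^{19}N^2/\alpha\rceil$ and $\psi=\lambda\alpha/256$. Apply Theorem~\ref{thm:general}.
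\end{proof}

\section{Regret Implications}\label{sec:regret}

The Bayesian regret over $K$ episodes is $K\cdot\E V^*_H(\mu)$ minus the agents' expected total reward. Exploring first and then disclosing everything gives the $K^{2/3}$ rate of \citet{SS}, here with a polynomial coefficient.

\begin{corollary}
Under the assumptions of Corollary~\ref{cor:outside}, including the bound on $H$, for each $K$ some BIC mechanism has Bayesian regret at most $\poly(H)\cdot K^{2/3}$.
\end{corollary}

\begin{proof}
Run the traversal with $n=\lceil K^{2/3}\rceil$ and $\delta=1/(2K)$. This costs at most $\poly(H)\cdot K^{2/3}$. Then show its data to every later agent.

Think of the outcomes of each pair as drawn in advance, and form an empirical model from the first $n$ outcomes of each. Let $\Delta$ be the largest total variation error among its outcome distributions. Each has $2S$ possible values, so $\E\Delta\le SA\sqrt{S/n}$. By coupling, each strategy's value in the empirical model is within $H^2\Delta$ of its true value. If the traversal succeeds, a later agent can plan in the empirical model. Her expected regret is therefore at most $2H^2\E\Delta+H\delta$. Sum over the agents.
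\end{proof}

\section{Lower Bounds}\label{sec:lower}

In the protocol of \citet{SS}, the principal recommends a Markovian policy $[S]\times[H]\to[A]$. It must be optimal among such policies given the recommendation, and the agent then follows it. This protocol can be exponentially slower than ours, even when all rewards have full support.

\begin{proposition}\label{prop:markov}
For each $d\ge2$ there is a $(3,O(1))$-regular prior with $S=2d-1$, $A=2$ and $\gamma\ge1/2$ on which, for every $H$, recommending Markovian policies requires at least $e^{d/128}/18$ episodes for $(1,\frac12)$-traversal.
\end{proposition}

\begin{proof}
Two rings of length $d$, one good and one bad, share the initial state. There the action selects a ring; elsewhere both actions advance along the ring. Mean rewards are independent, with law $\mathrm{Beta}(3,1)$ on the good ring and $\mathrm{Beta}(1,3)$ on the bad one. Symmetry between parallel actions gives $\gamma\ge1/2$.

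Let $W$ be the value of the best lap of the bad ring, minus the value of a fixed lap of the good ring. It is a sum of $d$ independent terms in $[-1,1]$, each with mean at most $\frac12-\frac34$. By Hoeffding's inequality, $p:=\Pr[W\ge-d/8]\le e^{-d/128}$.

Let $\mathcal E$ be the event that the policy recommended in a given episode completes a bad lap. Replacing this lap by the fixed good lap gives another Markovian policy. Summing the incentive constraints over such recommendations,
\[
0\le\E[W\mathbf 1_{\mathcal E}]\le dp-(d/8)(\Pr[\mathcal E]-p).
\]
So $\Pr[\mathcal E]\le9p$. Traversal requires $\mathcal E$ in some episode, and a union bound finishes the proof.
\end{proof}

We return to agents who may revise their choices. In the \emph{corridor instance} there are $S=d\ge2$ states and three actions. At the initial state, two actions are self-loops with means uniform on $[\frac12,\frac34]$. The third enters a corridor, which returns to the initial state after $d$ stages in total, whatever is played. All corridor pairs have means uniform on $[\frac18,\frac14]$, and all means are independent. This prior is $(8,O(1))$-regular with $\gamma=1/2$, so Theorem~\ref{thm:main} applies to it.

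\begin{proposition}\label{prop:needed}
In each of the following cases, every BIC mechanism for the corridor instance almost surely never plays a pair at the last state of the corridor.
\begin{itemize}
\item[(a)] Messages are sent only before the first stage of each episode.
\item[(b)] $H\le cd^2$, for a small absolute constant $c>0$.
\item[(c)] Rewards are changed to be noiseless, that is, equal to their means.
\item[(d)] The prior of the second self-loop is changed to be uniform on $[\frac14,\frac12]$, so that $\gamma=0$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Suppose inductively that no earlier agent enters the corridor. Then its means are independent of the loop means and the message, jointly. Any response that enters can be improved as follows. Draw imaginary corridor means from the prior and simulate each trip through the corridor, while actually playing the first loop and ignoring its rewards. The simulated process has the original law, and each simulated corridor stage gains at least $1/4$ in expectation. So this agent does not enter either.

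(b, c) To play at the last state, an agent must enter with $t\ge d$ stages left. Let $\theta$ be the larger loop mean. Whatever she is told later, she then earns at most $t\theta-d/4$ in expectation. She could instead run a two-armed bandit algorithm on the loops. Regret $O(\sqrt t)$ is achievable uniformly over the means \citep{AB}, and with noiseless rewards regret $1/4$ is achievable by trying each loop once. In both cases this is strictly better.

(d) The first loop almost surely has a strictly larger mean than any other pair. Playing it at every stage is the only best response.
\end{proof}

\section{Conclusions and Open Questions}

An agent who can adapt within her episode is harder to persuade, but she can be paid. The payment is the regret that she would suffer by learning alone. For the priors studied here, this makes every action explorable in polynomially many episodes.

The main quantitative question is the required episode length: Proposition~\ref{prop:needed} gives a quadratic lower bound, and our $H_0$ is a much larger polynomial. In Theorem~\ref{thm:general}, it would be natural to require hardness only given one trajectory of the job, rather than given all of $\Gamma$. It also remains open whether the mechanism can be made computationally efficient, and whether payment in data yields $\sqrt K$ regret with a polynomial coefficient.

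\appendix

\section{Proof of Lemma~\ref{lem:NR}}\label{app:NR}

We use Theorem 2 of \citet{JOA}. Consider an MDP with rewards in $[0,1]$, diameter at most $D$ (where $D\ge1$) and gain $g$. From any initial state, with probability at least $1-\delta$, the algorithm UCRL2 with confidence parameter $\delta$ collects at least $tg-34DS\sqrt{At\log(t/\delta)}$ in $t>1$ stages. The algorithm is deterministic given its observations.

Lemma~\ref{lem:gain}, applied to a single known kernel, gives $V^*_H\le Hg+D$. Taking $t=H$ and $\delta=1/H$ yields the bound on $R$. The case $H=1$ is trivial.

For navigation, add an artificial action. At the target it is a self-loop with reward $1$; elsewhere it copies an existing action. Set all other rewards to $0$. The new MDP has gain $1$ and diameter at most $D$, and no reward is collected before the target is reached. So, for some $t=\tilde O(D^2S^2A)$, UCRL2 with $\delta=1/2$ reaches the target within $t$ stages with probability at least $1/2$. Restarting it every $t$ stages gives $N=2t$.

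For deterministic transitions, repeatedly follow known edges to the nearest untried pair and play it. Each round takes at most $S$ stages, and after $SA$ rounds every state has been visited. \qed

\section{Proof of Lemma~\ref{lem:kink}}\label{app:kink}

Let $s_0=\frac\kappa4\sqrt{a/T}$, which is at most $a$. Fix a strategy $\pi$ and $s\in[0,s_0]$. Let $\mu_+,\mu_0,\mu_-$ be the models with $\theta$ equal to $\theta^*+s$, $\theta^*$ and $\theta^*-s$.

We have $\kl(b\|\theta)\le(b-\theta)^2/(\theta(1-\theta))$, and $\theta(1-\theta)\ge a/2$ on $[a,1-a]$. So the relative entropy between the $T$-stage trajectories of $\pi$ in $\mu_+$ and $\mu_-$ is at most $8Ts^2/a$. By Pinsker's inequality, their total variation distance is at most $2s\sqrt{T/a}\le\kappa/2$. If $n_\pm$ is the expected number of plays of $z$ in $T$ stages of $\mu_\pm$, then $n_+-n_-\le\kappa T/2$.

In $\mu_0$ one can run $\pi$ while feeding it artificial rewards of mean $\theta^*\pm s$ at $z$. This strategy earns $V^\pi_T(\mu_\pm)\mp sn_\pm$, which is therefore at most $V^*_T(\mu_0)$. Adding the two inequalities,
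\[
V^\pi_T(\mu_+)+V^\pi_T(\mu_-)\le2V^*_T(\mu_0)+\kappa sT/2 .
\]
By convexity, $g(\theta^*+s)+g(\theta^*-s)-2g(\theta^*)\ge\kappa s$. Lemma~\ref{lem:gain} then gives
\[
V^*_T(\mu_+)+V^*_T(\mu_-)\ge2V^*_T(\mu_0)+\kappa sT-4N .
\]
Thus $\Reg^\pi_T(\mu_+)+\Reg^\pi_T(\mu_-)\ge\kappa sT/2-4N$. Integrating over $s$,
\[
\E\big(\Reg^\pi_T(\mu)-6N\big)_+\ \ge\ \lambda\int_0^{s_0}\Big(\frac{\kappa sT}2-16N\Big)\,ds\ =\ \lambda s_0\Big(\frac{\kappa s_0T}4-16N\Big).
\]
The assumption on $T$ gives $\kappa s_0T/4=\kappa^2\sqrt{aT}/16\ge32N$. So the right side is at least $\lambda\kappa s_0^2T/8=\lambda\kappa^3a/128$. \qed

\section{Proof of Lemma~\ref{lem:hit}}\label{app:hit}

We use the entropy formulation of reverse hypercontractivity \citep{Kam} and a coordinate-by-coordinate coupling in the style of \citet{Mar}. Note that $M\ge2$.

\emph{One coordinate.} Let $P$ be the law of some $\theta_i$. Take a distribution $\nu$ with $\KL(\nu\|P)<\infty$ and a number $b\in[0,1]$, and put $\zeta=\KL(\nu\|P)+\kl(b\|\E_P\theta)$. We claim that some function $h:(0,1)\to[0,1]$ satisfies
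\begin{equation}\label{eq:one}
\E_\nu h(\theta)=b,\qquad\E_\nu\,\kl(h(\theta)\|\theta)\le(C-1)\,\zeta .
\end{equation}
Let $v=\E_P[\theta(1-\theta)]$. By Jensen's inequality, $v\ge M^{-2}$.

If $\zeta\ge v^2/4$, take $h\equiv b$. By the Donsker--Varadhan inequality,
\[
\E_\nu\,\kl(b\|\theta)\le\E_\nu\ln\frac1{\theta(1-\theta)}\le2\,\KL(\nu\|P)+2\ln M\le(2+8M^4\ln M)\,\zeta .
\]

If $\zeta<v^2/4$, put $\Delta=b-\E_\nu\theta$ and $v'=\E_\nu[\theta(1-\theta)]$. Pinsker's inequality gives $|\Delta|\le\sqrt\zeta<v/2$ and $v'\ge v-\sqrt\zeta>v/2$. So $h(\theta)=\theta+(\Delta/v')\,\theta(1-\theta)$ takes values in $[0,1]$ and has mean $b$ under $\nu$. Moreover,
\[
\E_\nu\,\kl(h(\theta)\|\theta)\le\E_\nu\frac{(h(\theta)-\theta)^2}{\theta(1-\theta)}=\frac{\Delta^2}{v'}\le2M^2\zeta\le(C-1)\,\zeta .
\]

\emph{All coordinates.} Let $\cU\subseteq(0,1)^d$ and $\cW\subseteq\{0,1\}^d$ have positive probabilities $p_\cU=\Pr[\theta\in\cU]$ and $p_\cW=\Pr[\xi\in\cW]$. Let $\nu$ be the law of $\theta$ given $\theta\in\cU$, and let $\omega$ be the law of $\xi$ given $\xi\in\cW$.

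Generate $(\theta',\xi')$ one coordinate at a time. At step $i$, let $\nu_i$ be the conditional law of coordinate $i$ under $\nu$, given the prefix $\theta'_{<i}$. Let $b_i$ be the conditional mean of coordinate $i$ under $\omega$, given the prefix $\xi'_{<i}$. Draw $\theta'_i\sim\nu_i$. Then draw $\xi'_i$ as a Bernoulli variable with mean $h(\theta'_i)$, where $h$ is the function in \eqref{eq:one} for $(\nu_i,b_i)$.

By construction, $\theta'\sim\nu$ and $\xi'\sim\omega$. In particular $(\theta',\xi')\in\cU\times\cW$ almost surely. The laws of $\theta$, of $\xi$ and of $(\theta,\xi)$ are all products over coordinates. By the chain rule and \eqref{eq:one}, the relative entropy of the law of $(\theta',\xi')$ with respect to that of $(\theta,\xi)$ is at most
\[
C\sum_{i\le d}\E\big[\KL(\nu_i\|P_i)+\kl(b_i\|\E\theta_i)\big]\ =\ C\ln\frac1{p_\cU\,p_\cW},
\]
where $P_i$ is the law of $\theta_i$. Any law supported on an event has relative entropy at least minus the logarithm of that event's probability. Hence
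\[
\Pr[\theta\in\cU,\ \xi\in\cW]\ \ge\ (p_\cU\,p_\cW)^C .
\]

The lemma is trivial if $p_\cW=0$. Otherwise, let $\cU$ be the set of $\theta$ with $\Pr[\xi\in\cW\mid\theta]<(\delta'p_\cW)^C$. The left side above is then less than $(\delta'p_\cW)^C$, so $p_\cU<\delta'$. \qed

\end{document}
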